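\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem,float,setspace}
\usepackage{algorithm,algorithmic}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\newcommand{\qed}{\hfill$\square$}

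\begin{document}

\title{\vspace{-15mm}Conclusion-Invariant Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}

{\footnotesize
When can a differentially private release support the same conclusions as the confidential sample, whatever the downstream analysis? We answer this question for every dominated statistical model, with no regularity assumptions. Call a release conclusion-invariant if it asymptotically reproduces the posterior of the original data in total variation, uniformly over priors. Under Gaussian differential privacy, such a release exists if and only if two conditions hold. The model is totally bounded, and $n$ records suffice to find an exponential family, with bounded features and a vanishing natural parameter, that comes within Hellinger distance $o(n^{-1/2})$ of the truth. This is a Pitman--Koopman--Darmois theorem for privacy, in which the radius of the family replaces its dimension. Under these conditions we construct, at every privacy level and without a hold-out sample, a synthetic sample of full size that cannot be told from the original even by someone who sees both and knows the population. When errors are required to decay polynomially, the same characterization holds under pure differential privacy.
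}

\vspace{.1in}
\noindent
{\footnotesize Key words: Asymptotic sufficiency, synthetic data, exponential family, hold-out sample, Gaussian mechanism.}

\onehalfspacing

\section{INTRODUCTION}

Differential privacy \citep{DMNS} limits what a release can reveal about any one record. An agency that publishes data under this guarantee rarely knows which analyses will follow. It would therefore like a single release that can stand in for the confidential sample in all of them.

Bi and Shen \citep{BS} put this goal at the center of their distribution-invariant privatization. They perturb each record and transform it back to a reference distribution, with the aim of leaving every downstream conclusion unchanged at any privacy level. When the population is unknown, their guarantee is that the distribution function of a released record converges to the true one. The reference distribution comes from a hold-out sample, which the differential privacy guarantee does not cover. Their work thus leaves three questions. For which statistical models can all conclusions be preserved? Does the answer depend on the privacy level? Is the hold-out sample needed?

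Two lines of research bear on these questions. The first concerns inference in particular models. Private estimators are efficient in regular parametric models \citep{Smith}. In exponential families, noisy sufficient statistics support Bayesian and likelihood inference \citep{Foulds,BSh,AP}. Awan and Cai \citep{AC} construct synthetic samples that preserve an efficient estimator and give evidence that their joint law is asymptotically correct. Rates for nonparametric release appear in \citep{WZ}, and private sampling from discrete and Gaussian distributions is studied in \citep{RSSS,CN,ZYE}. The second line concerns a prescribed collection of linear queries. Gaussian noise privatizes kernel mean embeddings \citep{HRW,BTS}, and factorization norms describe the optimal error in several regimes \citep{NTZ,ENU,NT}. To our knowledge, neither line gives a condition that is necessary and sufficient for a general model.

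The main difficulty is necessity. The classical theorem of Darmois, Koopman and Pitman \citep{Darmois,Koopman,Pitman} derives an exponential family from an exactly sufficient statistic of fixed dimension, under smoothness and a common support. Here sufficiency is only approximate, the release may be infinite dimensional, and the densities are arbitrary. In addition, the family must be accurate to order $o(n^{-1/2})$, which is finer than the accuracy to which the population can be estimated.

This article characterizes the models in which a private release can preserve all conclusions. Theorem \ref{thm:converse} extracts an exponential family of small radius from any private mechanism that nearly preserves posteriors. Theorem \ref{thm:known} turns any such family into a private synthetic sample that is nearly interchangeable with the original. Theorem \ref{thm:main} removes the hold-out sample and gives the characterization. It answers the other two questions as well. Under Gaussian differential privacy \citep{DRS}, what is possible at one privacy level is possible at all levels, and a hold-out sample is unnecessary in every totally bounded model.

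\section{RESULTS}

\subsection{Overview of the Proposed Method}

We measure the conclusions of an analysis by a posterior distribution. A release is \emph{conclusion-invariant} if the posterior given the release approaches the posterior given the realized confidential sample, uniformly over priors. This is a Bayesian form of asymptotic sufficiency, related to Le Cam's insufficiency \citep{LeCam}. Our converse assumes only this property. Our construction delivers more: the original sample $\bZ$ and the released sample $\tilde\bZ$ can be swapped with a vanishing change to their joint law. In particular, any test or confidence set can be applied to $\tilde\bZ$ without adjustment. Section \ref{sec:methods} contains the definitions and theorems.

The construction has three steps. First, we estimate a \emph{reference family}
\[
dQ_v\propto e^{\ip{v}{\phi}}\,dQ,\qquad |\phi|\le1,\quad |v|\le r,
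\]
that nearly contains the population. The number of features is unrestricted, and only the radius $r$ matters. Second, we add Gaussian noise to $\sum_i\phi(Z_i)$. Third, we draw a sample from $Q^n$ conditionally on the noisy sum. Resampling given a perturbed statistic is also the basis of approximate co-sufficient sampling \citep{BJ}.

The first step appears to require a hold-out sample. We supply one from earlier synthetic data. A small private sample yields a reference family, that family privatizes a batch four times as large, and so on. Errors could accumulate along the way, so each stage merges three independent families, in the manner of von Neumann's majority construction \citep{vN}. The two halves of the data then serve as references for each other, a device used for asymptotic equivalence in \citep{Nussbaum}.

For the converse, we insert a test record $x$ into a real sample and record how the law of the release responds. Privacy bounds this response in a Hilbert space, so it can serve as a feature $\phi(x)$. A related principle underlies the lower bounds for unbiased mechanisms in \citep{NT}. Our mechanisms may be biased, and their errors need have no moments. We handle the bias by averaging over half-samples, which shrinks its dependence on $x$ by a factor $\sqrt n$. We avoid moments by raising likelihood ratios to an imaginary power.

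\subsection{Benchmark Models}\label{sec:bench}

This subsection applies the characterization to several models. Proposition \ref{prop:bench} states the results, and Table \ref{tab} collects them.

\subsubsection{Gaussian mixtures}

Consider all mixtures of $N(u,I_d)$ whose mixing distribution is supported on a given ball. The model is nonparametric and the records are unbounded. It admits a conclusion-invariant release under pure differential privacy, for every fixed $d$, with polynomially small error.

\subsubsection{Smooth densities}

Suppose the log-densities, up to constants, lie in a compact subset of a separable reproducing kernel Hilbert space with a bounded kernel. Then conclusion invariance is attainable. On the $d$-dimensional torus this covers Sobolev balls of order above $d/2$ and balls of dominating mixed smoothness above $1/2$. In the other direction, any model that admits conclusion invariance has Hellinger entropy $o(\rho^{-2})$ at scale $\rho$. Small entropy is not enough, since the one-parameter model $Unif(0,\theta)$, $1\le\theta\le2$, fails.

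\subsubsection{Many binary attributes}

Let a record consist of independent attributes $x_j\in\{-1,1\}$, $j\ge1$, with probabilities proportional to $e^{\theta_jx_j}$. Let $\sum_j\theta_j^2/a_j^2\le1$, where $1\ge a_1\ge a_2\ge\cdots>0$. Conclusion invariance is attainable exactly when
\begin{equation}\label{eq:window}
\sum_{k<j\le k^2}a_j^2\longrightarrow0\qquad\text{as }k\to\infty.
\end{equation}
Thus $a_j^2\asymp1/(j\log j)$ fails, whereas $a_j^2\asymp1/(j\log j\log\log j)$ succeeds. With $d=d_n$ attributes, $|\theta|\le1$, and a hold-out sample of size $n$, the exact condition is $d=o(\sqrt n)$.

\section{DISCUSSION}

Whether a private release can preserve every conclusion is a property of the statistical model, and the criterion makes no reference to privacy. When the criterion holds, noisy sums of bounded features are all that is needed under Gaussian differential privacy. When the radius fails to vanish, no mechanism succeeds at any fixed privacy level, even with an unprotected hold-out sample as large as the data. Privacy in our construction holds for every input, whether or not the model is correct.

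Several points remain open. Under pure differential privacy the characterization is exact for polynomial rates. For arbitrarily slow rates, a factor $\sqrt{\log n}$ separates our necessary and sufficient conditions. We do not characterize the weaker requirement that only the law of the released sample be correct. Finally, we make no claim of computational efficiency, and the released records do not retain identifiers as they do in \citep{BS}.

\section{METHODS}\label{sec:methods}

\subsection{Differential Privacy}

Records and releases take values in standard Borel spaces. A \emph{model} $\cP$ is any set of laws on the record space $\cZ$ that have densities with respect to a common probability measure $\lambda$. The original sample is $\bZ=(Z_1,\ldots,Z_n)\sim P^n$ with $P\in\cP$. We write $\cL$ for a law, $\TV$ for total variation, and $H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\lambda)}$ for Hellinger distance, so that $\TV(P^n,Q^n)\le\sqrt n\,H(P,Q)$. The letter $C$ denotes an absolute constant that may change between occurrences.

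\begin{definition}\citep{DMNS,DRS}
A mechanism is a Markov kernel $\fm(\cdot\mid\bz)$. It is $(\varepsilon,\delta)$-DP if $\fm(B\mid\bz)\le e^\varepsilon\fm(B\mid\bz')+\delta$ for all events $B$ and all $\bz,\bz'$ that differ in one record. It is $\varepsilon$-DP if this holds with $\delta=0$. It is $\mu$-GDP if, for all such $\bz,\bz'$, testing $\fm(\cdot\mid\bz)$ against $\fm(\cdot\mid\bz')$ is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.
\end{definition}

We use the following standard facts \citep{DRS}. Post-processing preserves privacy. Under adaptive composition the values of $\varepsilon$ add, and so do those of $\mu^2$. Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $2$ is $(2/\sigma)$-GDP. An $\varepsilon$-DP mechanism is $\mu$-GDP for a finite $\mu$ that tends to zero with $\varepsilon$. Under $\mu$-GDP, the likelihood ratio of adjacent inputs has second moment at most $e^{\mu^2}$, and the outputs of any two inputs have Kullback--Leibler divergence at most $n^2\mu^2/2$.

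\subsection{Conclusion Invariance and Its Implications}

\begin{definition}\label{def:loss}
Let $\Pi$ be a finitely supported prior on $\cP$. Draw $P\sim\Pi$, $\bZ\sim P^n$ and $W\sim\fm(\cdot\mid\bZ)$. The loss of $\fm$ is
\[
\Delta(\fm)=\sup_\Pi E\,\TV\big(\Pi(\cdot\mid\bZ),\Pi(\cdot\mid W)\big).
\]
A sequence of mechanisms $\fm_n$ is conclusion-invariant if $\Delta(\fm_n)\to0$.
\end{definition}

When the release is a sample $\tilde\bZ\in\cZ^n$, we also define its \emph{swap distance}
\[
\Gamma_P(\fm)=\TV\big(\cL_P(\bZ,\tilde\bZ),\cL_P(\tilde\bZ,\bZ)\big),\qquad \Gamma(\fm)=\sup_{P\in\cP}\Gamma_P(\fm).
\]

\begin{lemma}\label{lem:swap}
We have $\TV(\cL_P(\tilde\bZ),P^n)\le\Gamma_P(\fm)$ and $\Delta(\fm)\le4\Gamma(\fm)$. For every prior, the posterior computed by treating $\tilde\bZ$ as real data is within $2\Gamma(\fm)$ of $\Pi(\cdot\mid\bZ)$ in expected total variation.
\end{lemma}

A mechanism \emph{with a hold-out sample} also reads an independent sample $\bZ^*\sim P^n$. It must be private in $\bZ$ for each value of $\bZ^*$, and it need not protect $\bZ^*$. For such a mechanism, both posteriors in Definition \ref{def:loss} are also conditioned on $\bZ^*$, and $\Gamma_P$ compares $(\bZ^*,\bZ,\tilde\bZ)$ with $(\bZ^*,\tilde\bZ,\bZ)$. Lemma \ref{lem:swap} continues to hold. Mechanisms have no hold-out sample unless we say so.

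\subsection{Theoretical Justification}

For bounded $f$, let $Q^f$ be the law with $dQ^f\propto e^fdQ$. A \emph{reference family} is a pair $(Q,\phi)$, where $Q\ll\lambda$ is a law and $\phi$ maps $\cZ$ to the Euclidean unit ball of $\mathbb R^k$ for some finite $k$. Its members are $Q_v=Q^{\ip v\phi}$. The family \emph{$r$-fits $P$ at size $n$} if
\[
H(P,Q_v)\le r/\sqrt n\quad\text{for some }|v|\le r.
\]

\begin{definition}\label{def:radius}
The exponential radius $r_n=r_n(\cP)$ is the infimum of the numbers $r$ with the following property. Some rule maps $n$ records to a reference family such that, for every $P\in\cP$, the family $r$-fits $P$ at size $n$ with probability at least $1-r$. The rule may be randomized, and it need not be private.
\end{definition}

Clearly $r_n\le1$, and $r_{n'}\le\sqrt{n'/n}\,r_n$ for $n'\ge n$.

\emph{A known reference family.} Given $(Q,\phi)$, put $T(\bz)=\sum_i\phi(z_i)$ and generate
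\begin{equation}\label{eq:resample}
W\sim N\big(T(\bZ),\sigma^2I\big),\qquad
\tilde\bZ\sim Q(d\bz\mid W)\propto e^{-|W-T(\bz)|^2/(2\sigma^2)}\,Q^n(d\bz).
\end{equation}

\begin{theorem}\label{thm:known}
Let $n\ge2$. With $\sigma=2/\mu$, mechanism \eqref{eq:resample} is $\mu$-GDP. With $\sigma=80\sqrt{\log n}/\varepsilon$ and $\varepsilon\le1$, it becomes $\varepsilon$-DP when $W$ is generated by \eqref{eq:pure} in the Appendix. In both cases, if $(Q,\phi)$ $r$-fits $P$ at size $n$ with $r\le1$, then
\[
\Gamma_P\le(\sigma+2)r+C/n.
\]
\end{theorem}

\emph{An arbitrary mechanism.} The next theorem is the converse. Like Theorem \ref{thm:known}, it holds at each sample size, so the model may depend on $n$.

\begin{theorem}\label{thm:converse}
Let $\fm$ be any mechanism on $n$ records, with or without a hold-out sample. If it is $(\varepsilon,\delta)$-DP, put $\Lambda=e^{\varepsilon/2}$. If it is $\mu$-GDP, put $\Lambda=e^{\mu^2/2}$ and $\delta=0$. Then
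\[
r_{4n}(\cP)\le C\big(\Lambda\,\Delta(\fm)^{1/3}+\delta\sqrt n\big).
\]
\end{theorem}

\subsection{The Proposed Method}

Algorithm \ref{alg} dispenses with the hold-out sample. It uses rules $\mathcal R_j$ that satisfy Definition \ref{def:radius} at size $4^j$ with $r=\rho_j:=r_{4^j}+4^{-j}$. Each private step receives the budget $\mu/\sqrt2$, or $\varepsilon/2$. The starting level $j_0$ and the initial estimator are specified in the proof.

\begin{algorithm}
\caption{Conclusion-invariant privatization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Subroutine} $\mathrm{Pilot}(j)$, which returns a reference family:
\IF{$j=j_0$}
\STATE Compute a private estimate of $P$ and draw $4^j$ synthetic records from it.
\ELSE
\STATE Run $\mathrm{Pilot}(j-1)$ on three disjoint batches and merge the results by Lemma \ref{lem:merge}.
\STATE Privatize $4^j$ further records by Theorem \ref{thm:known}, using the merged family.
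\ENDIF
\STATE Return $\mathcal R_j$ applied to the $4^j$ synthetic records.
\STATE \textbf{Input}: A sample of size $n$. Let $j$ be the largest integer with $5\cdot4^j\le\lfloor n/2\rfloor$.
\FOR{each of the two halves of the sample, in random order}
\STATE Run $\mathrm{Pilot}(j)$ on the current contents of the other half.
\STATE Replace this half by its privatization from Theorem \ref{thm:known}, using the returned family.
\ENDFOR
\STATE \textbf{Output}: The resulting $n$ records.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every model $\cP$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item For some $\mu>0$, there are $\mu$-GDP mechanisms with $\Delta(\fm_n)\to0$.
\item For every $\mu>0$, there are $\mu$-GDP mechanisms that release $n$ records with $\Gamma(\fm_n)\to0$.
\item $\cP$ is totally bounded in Hellinger distance, and $r_n(\cP)\to0$.
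\end{enumerate}
If a hold-out sample is allowed in (a) and (b), the equivalence holds with total boundedness deleted from (c).

Both equivalences remain true if each ``$\to0$'' is replaced by ``$=O(n^{-c})$ for some $c>0$''. In that form they also hold with $\varepsilon$-DP in place of $\mu$-GDP. Under $\varepsilon$-DP without a rate requirement, (c) is necessary for (a), and it is sufficient for (b) if $r_n\sqrt{\log n}\to0$.
\end{theorem}

\begin{proposition}\label{prop:bench}
\begin{enumerate}[label=(\roman*),nosep]
\item The Gaussian mixture model of Section \ref{sec:bench} is totally bounded and has $r_n\le n^{-1/6+o(1)}$.
\item If $\phi$ is a bounded map into a separable Hilbert space and $\mathcal V$ is a compact subset of that space, then $\{\lambda^{\ip v\phi}:v\in\mathcal V\}$ satisfies (c).
\item Under (c), the Hellinger covering numbers of $\cP$ satisfy $\log N(\rho)=o(\rho^{-2})$ as $\rho\to0$.
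\item The model $\{Unif(0,\theta):1\le\theta\le2\}$ has $r_n\ge1/6$.
\item The binary attribute model satisfies (c) if and only if \eqref{eq:window} holds. With $d_n$ attributes and $|\theta|\le1$, we have $r_n\to0$ if and only if $d_n=o(\sqrt n)$.
\end{enumerate}
\end{proposition}

\section*{Figures and Tables}

\begin{table}[H]
\centering\small
\begin{tabular}{ll}
\toprule
Model & Conclusion invariance\\
\midrule
Gaussian mixtures with bounded means & Attainable, also under $\varepsilon$-DP\\
Compact sets of log-densities for a bounded kernel & Attainable\\
Hellinger entropy not $o(\rho^{-2})$ & Unattainable\\
$Unif(0,\theta)$, $1\le\theta\le2$ & Unattainable, even with a hold-out sample\\
Binary attributes, $\sum_j\theta_j^2/a_j^2\le1$ & Attainable if and only if \eqref{eq:window} holds\\
$d_n$ binary attributes, with a hold-out sample & Attainable if and only if $d_n=o(\sqrt n)$\\
\bottomrule
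\end{tabular}
\caption{\textbf{The model decides whether conclusions can be preserved.} Each entry holds under $\mu$-GDP for every fixed $\mu>0$.}\label{tab}
\end{table}

\section*{Appendix}

The Appendix gives the auxiliary constructions, followed by the proofs. The norm $\|\cdot\|$ is that of $L^2(\lambda)$ or $L^2(\lambda^n)$. We write $\im$ for the imaginary unit and $\Log$, $\Arg$ for principal branches. We take jointly measurable versions of densities and medians. A data-dependent $L^2$ space is embedded in $\ell^2$ by applying Gram--Schmidt to the indicators of a fixed countable generating algebra.

\subsection*{Technical details of the proposed method}

\subsubsection*{Operations on reference families}

\begin{slemma}\label{lem:tilt}
If $|f|,|f'|\le2$, then $H(Q^f,Q'^{f'})\le15\{H(Q,Q')+\|f-f'\|_{L^2(Q)}\}$.
\end{slemma}

\noindent\emph{Proof.} Put $a=\sqrt q\,e^{f/2}$ and $a'=\sqrt{q'}e^{f'/2}$. Then $\|a\|\ge1/e$, and $\|a-a'\|$ is at most $e$ times the expression in braces. Now use
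\begin{equation}\label{eq:normalize}
\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|
\end{equation}
and $2e^2<15$. \qed

\begin{slemma}\label{lem:log}
Let $\Psi$ map $\cZ$ to the unit ball of a separable complex Hilbert space. From $(Q,\Psi,n)$ one can construct a reference family $(Q,\phi)$ with the following property. For every vector $|u|\le1/2$ and scalar $|c|\le2$, it $4|u|$-fits $Q^f$ at size $n$, where $f=\mathrm{Re}\{c\Log(1+\ip u\Psi)\}$.
\end{slemma}

\noindent\emph{Proof.} Take inner products to be linear in the first argument, and define
\[
\phi_\infty=\bigoplus_{j\ge1}2^{-j/2}\Psi^{\otimes j},\qquad
v_\infty=\bigoplus_{j\ge1}\frac{c(-1)^{j+1}}{j}2^{j/2}u^{\otimes j}.
\]
Then $|\phi_\infty|\le1$, $|v_\infty|\le4|u|$ and $f=\mathrm{Re}\ip{v_\infty}{\phi_\infty}$. Regard the space as real. Let $\phi$ and $v$ be the projections on the first $k$ coordinates, where $k$ is the least integer with $\int|\phi_\infty-\phi|^2dQ\le1/(3600n)$. Lemma \ref{lem:tilt} gives $H(Q^f,Q_v)\le|u|/\sqrt n$. \qed

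\begin{slemma}\label{lem:merge}
Let $\rho\le1$. From three reference families one can construct a single family that $31\rho$-fits, at size $m$, every law that is $\rho$-fitted at size $m$ by at least two of them.
\end{slemma}

\noindent\emph{Proof.} Search for two of the families, $(Q,\phi)$ and $(Q',\phi')$, and vectors $|u|,|u'|\le\rho$ with $H(Q_u,Q'_{u'})\le2\rho/\sqrt m$. If there are none, no law is fitted twice, and any output will do. Otherwise return $(Q_u,(\phi,\phi')/\sqrt2)$.

Let $P$ be fitted by two of the three families. At least one of them belongs to the chosen pair. If $Q_v$ fits $P$, note that it is the member of the new family with parameter $\sqrt2(v-u,0)$. If $Q'_v$ fits $P$, it is the tilt of $Q'_{u'}$ by $\ip{v-u'}{\phi'}$. By Lemma \ref{lem:tilt}, it lies within $30\rho/\sqrt m$ of the member with parameter $\sqrt2(0,v-u')$. \qed

\begin{slemma}\label{lem:HS}
For every reference family and $r\le1$, there is an operator $K$ from a Hilbert space to $L^2(\lambda)$, of Hilbert--Schmidt norm at most $Cr$, whose image of the unit ball contains $\sqrt{q_v}-\sqrt q$ for all $|v|\le r$.
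\end{slemma}

\noindent\emph{Proof.} Put $\mathcal E(u)=\bigoplus_{j\ge0}u^{\otimes j}/\sqrt{j!}$. Then $\sqrt{q_v}-\sqrt q=\sqrt q\,\ip{c_v\mathcal E(v/2)-\mathcal E(0)}{\mathcal E(\phi)}$, with $|\log c_v|\le r/2$. The first vector has norm at most $Cr$. The operator $y\mapsto\sqrt q\ip y{\mathcal E(\phi)}$ has squared Hilbert--Schmidt norm $\int|\mathcal E(\phi)|^2dQ\le e$. \qed

\subsubsection*{Averaging over half-samples}

Let $t=\sqrt p$ and let $Z_1,\ldots,Z_{2n}$ be independent with law $P$. A \emph{template} $S$ leaves one of $n$ positions open and fills the others with records $Z_j$ having distinct indices. Let $x^S$ be the database obtained by placing $x$ in the open position. Let $t_S$ be the product of $t(Z_j)$ over the filled positions, which is positive almost surely. For $b\in L^2(\lambda^n;\mathbb C)$, define
\[
(Ub)(x)=E_S\big[b(x^S)/t_S\big],
\]
where $S$ is uniform over templates.

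\begin{slemma}\label{lem:smooth}
We can write $Ub=\beta t+e$, with a random scalar $\beta$ and a random function $e$ satisfying $E|\beta|^2\le\|b\|^2$ and $E\|e\|^2\le\|b\|^2/n$.
\end{slemma}

\noindent\emph{Proof.} This is a form of Hoeffding's decomposition \citep{Hoeffding}. Symmetrizing $b$ leaves $Ub$ unchanged and does not increase $\|b\|$, so assume that $b$ is symmetric. Splitting each factor $L^2(\lambda)$ into $\mathbb Ct\oplus t^\perp$ gives
\[
b(\bz)=\sum_{I\subseteq\{1,\ldots,n\}}b_{|I|}(\bz_I)\prod_{j\notin I}t(z_j),\qquad
\|b\|^2=\sum_{d=0}^n\binom nd\|b_d\|^2,
\]
where $b_d$ is symmetric and orthogonal to $t$ in each argument.

The sets $I$ that omit the open position contribute $\beta t$. Here $\beta$ is the average over $S$ of $t_S^{-1}\int b(x^S)t(x)\lambda(dx)$, and each of these terms has second moment at most $\|b\|^2$. The remaining sets contribute
\[
e(x)=\sum_{d=1}^n\pi_d\sum_{J\subseteq\{1,\ldots,2n\},\,|J|=d-1}\frac{b_d(x,Z_J)}{\prod_{j\in J}t(Z_j)},\qquad
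\pi_d=\frac{\binom{n-1}{d-1}}{\binom{2n}{d-1}}\le2^{1-d}.
\]
A summand has mean zero in each $Z_j$ with $j\in J$. Distinct summands are therefore orthogonal in $L^2(\lambda\otimes P^{2n})$. Each has squared norm at most $\|b_d\|^2$, so
\[
E\|e\|^2\le\sum_d\pi_d\binom{n-1}{d-1}\|b_d\|^2\le\frac1n\sum_d d\,2^{1-d}\binom nd\|b_d\|^2\le\frac{\|b\|^2}{n}.
\]
\qed

\subsubsection*{A noisy sum under pure differential privacy}

We refine an estimate of $T$ over successive rounds, as in \citep{CoinPress}, and use the exponential mechanism \citep{MT} in each round. Let $\ell=\lceil2\log_2n\rceil$, $s_j=2^{\ell-j}\sigma$ and $b_j=10\sqrt{\log n}/s_j$. Write $[y]_b$ for $y$ clipped to $[-b,b]$, and set
\[
\mathcal G_j=\Big\{g\in\mathbb R^k:\int\big(e^{(|\ip g\phi|-b_j)_+}-1\big)dQ\le n^{-3}\Big\}.
\]
This set contains the ball of radius $b_j$. Draw $W_0\sim N(0,s_0^2I)$. For $j=1,\ldots,\ell$, draw $g_j$ from the density proportional to
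\begin{equation}\label{eq:pure}
\mathbf 1\{g\in\mathcal G_j\}\exp\Big(\sum_{i=1}^n[\ip g{\phi(Z_i)}]_{b_j}-\ip g{W_{j-1}}-s_j^2|g|^2/2\Big),
\end{equation}
and put $W_j=W_{j-1}+s_j^2g_j$. The output is $W=W_\ell$.

\subsection*{Proofs}

\subsubsection*{Proof of Lemma \ref{lem:swap}}

The first claim follows by taking marginals. Fix a prior, write $\pi_\bz$ for the posterior given real data $\bz$, and let $\nu$ and $\nu'$ be the laws of $(\bZ,\tilde\bZ)$ and $(\tilde\bZ,\bZ)$. The laws of $(\bZ,\tilde\bZ,P)$ and $(\tilde\bZ,\bZ,P)$ are $\nu(d\bz,d\bz')\pi_\bz$ and $\nu'(d\bz,d\bz')\pi_{\bz'}$. They are within $\Gamma$ of each other, and so are $\nu$ and $\nu'$. Hence $E\,\TV(\pi_\bZ,\pi_{\tilde\bZ})\le2\Gamma$.

The exact posterior given $\tilde\bZ$ is $E(\pi_\bZ\mid\tilde\bZ)$. By convexity, its expected distance from $\pi_{\tilde\bZ}$ is also at most $2\Gamma$. This gives $\Delta\le4\Gamma$. With a hold-out sample, carry $\bZ^*$ as an additional coordinate throughout. \qed

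\subsubsection*{Proof of Theorem \ref{thm:known}}

Choose $|v|\le r$ with $\TV(P^n,Q_v^n)\le r$. Replacing $P$ by $Q_v$ changes $\Gamma_P$ by at most $2r$, so we assume that $\bZ\sim Q_v^n$.

\medskip\noindent\textbf{Part 1: Gaussian differential privacy}

The sensitivity of $T$ is at most $2$, which gives privacy. Put $N=\ip v{W-T(\bZ)}\sim N(0,\sigma^2|v|^2)$. The conditional law $Q_v(\cdot\mid W)$ of $\bZ$ is the tilt of $Q(\cdot\mid W)$ by $\ip vT$. Therefore $dQ(\cdot\mid W)/dQ_v(\cdot\mid W)=e^N/E(e^N\mid W)$, and Jensen's inequality gives
\[
E\,\mathrm{KL}\big(Q_v(\cdot\mid W)\,\|\,Q(\cdot\mid W)\big)=E\log E(e^N\mid W)-EN\le\sigma^2|v|^2/2.
\]
By Pinsker's inequality, the law of $(\bZ,\tilde\bZ)$ is within $\sigma r/2$ of the law of two conditionally independent draws from $Q(\cdot\mid W)$. The latter is symmetric, so the swap distance is at most $\sigma r$.

\medskip\noindent\textbf{Part 2: Pure differential privacy}

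Changing one record moves the exponent in \eqref{eq:pure} by at most $2b_j$. Round $j$ is thus $4b_j$-DP, and $\sum_j4b_j\le80\sqrt{\log n}/\sigma=\varepsilon$.

Compare the mechanism with an ideal process that starts from $W_0\sim N(T,s_0^2I)$ and omits the indicator and the clipping. In that process $W_j=T+s_j\xi_j$, where the $\xi_j$ are independent standard normal vectors, independent of $\bZ$. Its output is the Gaussian statistic in \eqref{eq:resample}. Moreover, $g_j=(\xi_j-2\xi_{j-1})/s_j$ is independent of $\bZ$.

The two initial laws differ by at most $n/s_0\le1/n$. In round $j$, the actual kernel is the ideal kernel reweighted by a factor $\omega_j$ and renormalized, where
\[
|\omega_j-1|\le\mathbf 1\{g_j\notin\mathcal G_j\}+\mathbf 1\{g_j\in\mathcal G_j\}\Big(\prod_{i=1}^ne^{(|\ip{g_j}{\phi(Z_i)}|-b_j)_+}-1\Big).
\]
Such a reweighting moves a law by at most the mean of $|\omega_j-1|$ in total variation. The joint laws of $(\bZ,W)$ therefore differ by at most $1/n+\sum_jE|\omega_j-1|$, with expectations under the ideal process.

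Since $dQ_v/dQ\le e^2$, independence bounds the mean of the second term by $(1+e^2n^{-3})^n-1\le Cn^{-2}$. For fixed $x$, the variable $X=\ip{g_j}{\phi(x)}$ is centered normal with variance at most $5/s_j^2\le5$. Hence
\[
E\big(e^{(|X|-b_j)_+}-1\big)\le\big(Ee^{2|X|}\big)^{1/2}\Pr(|X|>b_j)^{1/2}\le Cn^{-5}.
\]
Integrating over $Q$ and applying Markov's inequality gives $\Pr(g_j\notin\mathcal G_j)\le Cn^{-2}$. The total distance is at most $C/n$, and Part 1 applies to the ideal process. \qed

\subsubsection*{Proof of Theorem \ref{thm:converse}}

Fix $\eta>\Delta(\fm)$ and put $s=\eta^{1/3}$. It suffices to prove the bound with $s$ in place of $\Delta(\fm)^{1/3}$. Since $r_{4n}\le1$, we may assume that $\Lambda s\le10^{-4}$ and $\delta\le10^{-4}$. We treat a mechanism with a hold-out sample. For one without, omit $\bz^*$. The argument has four parts.

\medskip\noindent\textbf{Part 1: An approximate factorization}

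Let $J(d\bz^*,d\bz,dw)=\lambda^n(d\bz^*)\lambda^n(d\bz)\fm(dw\mid\bz^*,\bz)$. For $P\in\cP$, write $p_n$ for the density of $P^n$, and put $t_n=\sqrt{p_n}$ and $\bar p(\bz^*,w)=E_J[p_n(\bz)\mid\bz^*,w]$. Define
\[
F_P(A)=\int p_n(\bz^*)\big(t_n(\bz)-\sqrt{\bar p}\,A\big)^2dJ,\qquad
A\in\mathcal A=\{A\ge0:E_J[A^2\mid\bz^*,w]\le1\}.
\]
For a prior $\Pi$, let $M=\sum_P\Pi(P)p_n(\bz^*)p_n(\bz)$ and $\bar M=E_J[M\mid\bz^*,w]$. By Bayes' formula, the expected distance between the two posteriors equals
\[
\frac12\sum_P\Pi(P)\int p_n(\bz^*)\,\big|p_n(\bz)-\bar p\,M/\bar M\big|\,dJ,
\]
with $0/0=0$. Hence $A=(M/\bar M)^{1/2}\in\mathcal A$ satisfies $\sum_P\Pi(P)F_P(A)\le2\eta$.

The set $\mathcal A$ is convex, closed and bounded in $L^2(J)$, so it is weakly compact. Each $F_P$ is finite and convex on $\mathcal A$. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. The minimax theorem \citep{Fan} interchanges minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set, and affine in its other argument. It yields one $A\in\mathcal A$ with $F_P(A)\le2\eta$ for all $P$.

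Replace $A$ by $A+\sqrt\eta$ and put $\zeta=\sqrt{\bar p}+\sqrt\eta$. We fix versions that are everywhere positive and finite, and from now on we suppress $\bz^*$. The triangle inequality gives
\begin{equation}\label{eq:factor}
E_{\bZ^*}\iint\big(\zeta(w)A(\bz,w)-t_n(\bz)\big)^2\,\fm(dw\mid\bz)\,\lambda^n(d\bz)\le25\eta.
\end{equation}
The function $\zeta$ depends on $P$, but $A$ does not.

\medskip\noindent\textbf{Part 2: Construction of the reference family}

The rule uses $\bZ^*$ and further records $Z_0,Z_1,\ldots,Z_{2n}$, which is at most $4n$ records in all. For $x\in\cZ$, let $\PP_x$ be the law of $(S,w)$, where $S$ is a uniform template and $w\sim\fm(\cdot\mid x^S)$. Write $\PP_0=\PP_{Z_0}$, and let $\EE_x$ and $\EE_0$ be the corresponding expectations. Privacy provides functions $\ell_x\ge0$ such that, for every $x$,
\begin{equation}\label{eq:private}
\EE_0\ell_x^2\le\Lambda^2,\qquad \PP_x-\ell_x\PP_0\text{ is a nonnegative measure of mass at most }\delta.
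\end{equation}
Under GDP, take $\ell_x=d\PP_x/d\PP_0$. Under $(\varepsilon,\delta)$-DP, take the density of the absolutely continuous part and truncate it at $e^\varepsilon$. Now define
\begin{align*}
B_x(S,w)&=A(x^S,w)/A(Z_0^S,w), & g(x)&=\text{the lower median of $B_x$ under $\PP_x$},\\
\Phi_x&=\ell_x\,\big(B_x/g(x)\big)^{\im}\in L^2(\PP_0), & m(x)&=\EE_0\Phi_x.
\end{align*}
Let $\tilde m(x)=m(x)$ if $|m(x)-1|\le1/2$, and let $\tilde m(x)=1$ otherwise. Put
\[
dQ\propto g^2e^{2\Arg\tilde m}\,d\lambda,\qquad\Psi(x)=\frac{\Phi_x}{2\Lambda\tilde m(x)},
\]
with $Q=\lambda$ if the normalizing integral is infinite. By \eqref{eq:private}, $\Psi$ takes values in the unit ball. The rule returns the family that Lemma \ref{lem:log} builds from $(Q,\Psi,n)$. None of these objects depends on $P$.

\medskip\noindent\textbf{Part 3: Approximation up to a constant factor}

Fix $P$ and let $t=\sqrt p$. Define
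\[
G_x(S,w)=\zeta(w)A(x^S,w)/t_S,\qquad\kappa=G_{Z_0}/t(Z_0),\qquad\text{so that}\quad G_x=t(Z_0)\,\kappa\,B_x.
\]
Since $Z_0^S\sim P^n$, inequality \eqref{eq:factor} gives $E\,\EE_0(\kappa-1)^2\le25\eta$. Next consider
\[
b^{(1)}(\bz)=\int|\zeta A-t_n|\,\fm(dw\mid\bz),\qquad
b^{(2)}(\bz)=t_n(\bz)\int\big\{(\zeta A/t_n)^{\im}-1\big\}\,\fm(dw\mid\bz),
\]
where $b^{(2)}=0$ if $t_n=0$. We have $|y^\im-1|\le4|y-1|$ for $y>0$. Thus $|b^{(2)}|\le4b^{(1)}$, while $E\|b^{(1)}\|^2\le25\eta$ by \eqref{eq:factor}. Apply Lemma \ref{lem:smooth} conditionally on $\bZ^*$. For almost every $x$,
\begin{align}
\EE_x|G_x-t(x)|&=\beta_1t(x)+e_1(x),\label{eq:abs}\\
\EE_x\big(G_x/t(x)\big)^\im&=1+\beta_2+e_2(x)/t(x)\qquad\text{if }t(x)>0.\label{eq:phase}
\end{align}
By Markov's inequality, with probability at least $1-C\eta/s^2=1-Cs$,
\begin{equation}\label{eq:good}
\max\big\{|\beta_1|,\ |\beta_2|,\ \sqrt n\|e_1\|,\ \sqrt n\|e_2\|,\ \|\kappa-1\|_{L^2(\PP_0)}\big\}\le s.
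\end{equation}
We work on this event from now on.

By \eqref{eq:private} and the Cauchy--Schwarz inequality, $\PP_x(|\kappa-1|>0.01)\le100\Lambda s+\delta<1/4$. By \eqref{eq:abs}, the bound $|G_x-t(x)|\le4st(x)+4|e_1(x)|$ has $\PP_x$-probability at least $3/4$. Consequently, with probability greater than $1/2$, the variable $t(Z_0)B_x=G_x/\kappa$ lies within $0.02\,t(x)+5|e_1(x)|$ of $t(x)$. The same is then true of its median:
\begin{equation}\label{eq:median}
|t(Z_0)g-t|\le0.02\,t+5|e_1|\qquad\lambda\text{-almost everywhere}.
\end{equation}
This bound also holds where $t=0$, and it shows that $g\in L^2(\lambda)$.

\medskip\noindent\textbf{Part 4: Approximation to order $n^{-1/2}$}

Put $L(x)=\EE_0[(\kappa^\im-1)\Phi_x]$. Since $\|\kappa^\im-1\|_{L^2(\PP_0)}\le4s$, we have $|L|\le4\Lambda s$. Moreover, $L/\tilde m=\ip\Psi u$ for a vector $u$ that does not depend on $x$ and satisfies $|u|\le8\Lambda s$.

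Where $t>0$, put $R=t(Z_0)g/t$. Then $(G_x/t)^\im=R^\im\kappa^\im(B_x/g)^\im$. Combining \eqref{eq:private} with \eqref{eq:phase} gives
\begin{equation}\label{eq:key}
R^\im(m+L)=1+\beta_2+\vartheta,\qquad|\vartheta|\le|e_2|/t+\delta.
\end{equation}
Let $D=\{|e_1|+|e_2|<t/1000\}$. On $D$, inequality \eqref{eq:median} gives $|R-1|\le0.025$, and then \eqref{eq:key} gives $|m-1|\le0.04$. So $\tilde m=m$ on $D$, and each of $R^\im$, $m$, $1+L/m$ and $1+\beta_2+\vartheta$ is within $0.05$ of $1$. Their principal arguments therefore add:
\[
\big|\log R+\Arg\tilde m+\Arg(1+L/\tilde m)-\Arg(1+\beta_2)\big|\le C|\vartheta|\qquad\text{on }D.
\]
Define, on all of $\cZ$,
\[
\tilde t=t(Z_0)\,g\,\exp\big\{\Arg\tilde m+\Arg(1+L/\tilde m)-\Arg(1+\beta_2)\big\}.
\]
On $D$, the preceding bound yields $|\tilde t-t|\le C(|e_2|+\delta t)$. Off $D$, we have $t\le1000(|e_1|+|e_2|)$, and \eqref{eq:median} gives $\tilde t\le C(t+|e_1|)$. It follows from \eqref{eq:good} that
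\[
\|\tilde t-t\|\le C(\|e_1\|+\|e_2\|+\delta)\le C(s/\sqrt n+\delta).
\]
Now $\tilde t^{\,2}$ is proportional to the density of $Q^f$, where
\[
f=2\Arg(1+\ip\Psi u)=\mathrm{Re}\{2\im\Log(1+\ip u\Psi)\}.
\]
By \eqref{eq:normalize}, $H(P,Q^f)\le C(s/\sqrt n+\delta)$. By Lemma \ref{lem:log}, the returned family $32\Lambda s$-fits $Q^f$ at size $n$. It therefore $C(\Lambda s+\delta\sqrt n)$-fits $P$ at size $4n$, on an event of probability at least $1-Cs$. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}}

Lemma \ref{lem:swap} shows that (b) implies (a). The remaining implications are proved in three parts.

\medskip\noindent\textbf{Part 1: Necessity, and the case with a hold-out sample}

Assume (a), with or without a hold-out sample. Theorem \ref{thm:converse} and the inequality $r_{n'}\le\sqrt{n'/n}\,r_n$ give $r_n\to0$. The rate is polynomial if that of $\Delta(\fm_n)$ is. Conversely, given a hold-out sample, apply to it a rule with $r=r_n+1/n$ and then use Theorem \ref{thm:known}. The swap distance is at most $(\sigma+3)(r_n+1/n)+C/n$. This proves all the assertions about mechanisms with a hold-out sample.

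Next we show that (a) without a hold-out sample implies total boundedness. Otherwise $\cP$ contains an infinite sequence that is separated in Hellinger distance. If a family $r$-fits $P$ with $r\le1$, then $H(P,Q)\le16r$ by Lemma \ref{lem:tilt}. We may thus fix $n$ so large that $\Delta(\fm_n)\le0.1$ and that $\bZ$ identifies each member of the sequence with probability at least $0.9$.

Put the uniform prior on the first $N$ members. The largest posterior mass is $1$-Lipschitz in total variation, so the release identifies $P$ with probability at least $0.8$. Its mutual information with $P$ is at most $n^2\mu^2/2$. For large $N$ this contradicts Fano's inequality. The argument also covers $\varepsilon$-DP mechanisms, since they are GDP.

\medskip\noindent\textbf{Part 2: A private reference family}

Assume (c). In the pure case, assume also that $r_n\sqrt{\log n}\to0$ and, without loss of generality, that $\varepsilon\le1$. Let $\sigma_m$ be the noise scale of Theorem \ref{thm:known} for $m$ records at the budget used in Algorithm \ref{alg}. Let $\alpha_j$ be the supremum over $P$ of the probability that $\mathrm{Pilot}(j)$ fails to $\rho_j$-fit $P$ at size $4^j$.

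The three recursive calls are independent. At least two of them succeed, except with probability $3\alpha_{j-1}^2$. By Lemma \ref{lem:merge}, the merged family then $62\rho_{j-1}$-fits $P$ at size $4^j$. Theorem \ref{thm:known} and Lemma \ref{lem:swap} bound the distance between the law of the synthetic records and $P^{4^j}$. Therefore
\[
\alpha_j\le3\alpha_{j-1}^2+d_j,\qquad d_j=C(\sigma_{4^j}+1)\rho_{j-1}+\rho_j\to0.
\]
Fix $j_0$ such that $d_j\le1/20$ and $62\rho_j\le1$ for all $j\ge j_0$.

For the initial step we use a private form of Yatracos' estimator \citep{Yatracos}. Take a finite $\tau$-net $P_1,\ldots,P_N$ of $\cP$ in total variation. Form the finite partition generated by the sets $\{p_a>p_b\}$, which preserves the distances between net members. Add Laplace noise to the cell counts, and select the net member whose cell probabilities are closest in $\ell^1$ to the noisy frequencies. With enough records, the expected error in total variation is at most $4\tau$, uniformly over $\cP$. Taking $\tau=4^{-j_0}/80$ gives $\alpha_{j_0}\le1/20+\rho_{j_0}\le1/10$, using a fixed number of records.

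By induction, $\alpha_j\le1/10$ for all $j\ge j_0$. Hence $\alpha_j\le0.3\,\alpha_{j-1}+d_j$ and $\alpha_j\to0$. If $r_n$ decays polynomially, then $\alpha_j$ decays geometrically in $j$. The number $N_j$ of records used satisfies $N_j=3N_{j-1}+4^j$, so $N_j\le5\cdot4^j$ for large $j$. Each record enters just one private step, and all later steps are post-processing as far as that record is concerned. Thus $\mathrm{Pilot}(j)$ spends the budget of a single step.

\medskip\noindent\textbf{Part 3: Releasing the whole sample}

For the finitely many $n$ at which the algorithm lacks enough records, release a fixed sample. Otherwise, records in the half that is updated first are used once, and those in the other half are used twice. Algorithm \ref{alg} is therefore $\mu$-GDP, or $\varepsilon$-DP.

Let $K_1$ and $K_2$ be the kernels on $\cZ^n$ that update the first and the second half. The level $j$ satisfies $4^j\le n\le C4^j$. Condition on the half that is left unchanged and on the returned family. Theorem \ref{thm:known} then gives
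\[
\Gamma(K_1),\ \Gamma(K_2)\le\gamma_n:=\alpha_j+C(\sigma_n+1)\rho_j\to0.
\]
Consecutive laws in the following list are within $\gamma_n$ of each other:
\begin{gather*}
P^n(d\bz)K_1(\bz,d\bz')K_2(\bz',d\bz''),\qquad
P^n(d\bz')K_1(\bz',d\bz)K_2(\bz',d\bz''),\\
P^n(d\bz'')K_2(\bz'',d\bz')K_1(\bz',d\bz).
\end{gather*}
So the input--output law of $K_1K_2$ is within $2\gamma_n$ of the swapped input--output law of $K_2K_1$. The algorithm is the kernel $(K_1K_2+K_2K_1)/2$, and its swap distance is at most $2\gamma_n$. This bound is polynomially small when $r_n$ is. \qed

\subsubsection*{Proof of Proposition \ref{prop:bench}}

\noindent\textbf{Part 1: Gaussian mixtures}

Take $\lambda=N(0,I_d)$, and let the mixing law $G$ be supported on $\{|u|\le B\}$. These laws form a weakly compact set, so the model is compact by Scheff\'e's lemma. In the orthonormal Hermite basis $h_\alpha$,
\[
p(x)=\int e^{\ip ux-|u|^2/2}dG=\sum_\alpha c_\alpha h_\alpha(x),\qquad
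c_\alpha=E_Ph_\alpha=\int\frac{u^\alpha}{\sqrt{\alpha!}}\,dG,\qquad
\sum_{|\alpha|=j}c_\alpha^2\le\frac{B^{2j}}{j!}.
\]
Put $L=\sqrt{\log n}$, $y=(L^{|\alpha|/2}c_\alpha)_\alpha$ and $\Phi=(L^{-|\alpha|/2}h_\alpha)_\alpha$, so that $p=\ip y\Phi$. Mehler's formula gives $|\Phi(x)|^2=(1-L^{-2})^{-d/2}e^{|x|^2/(L+1)}$. On the ball $\{|x|\le3L\}$ we therefore have $|\Phi|\le n^{o(1)}$, and also $p\ge e^{-3BL-B^2/2}=n^{-o(1)}$. The complement of this ball has $P$-probability at most $n^{-4}$ for large $n$.

Estimate $c_\alpha$ by a sample mean when $|\alpha|\le k=\lfloor\log n/\log\log n\rfloor$, and by zero otherwise. Gaussian hypercontractivity gives $\|h_\alpha\|_{L^4}^2\le3^{|\alpha|}$, so $E_Ph_\alpha^2\le\|p\|\,3^{|\alpha|}\le e^{B^2/2}3^{|\alpha|}$. Hence
\[
E|\hat y-y|^2\le e^{B^2/2}(k+1)^d(3L)^k/n+\sum_{j>k}(LB^2)^j/j!\le n^{-1/2+o(1)}.
\]
Thus $|\hat y-y|\le n^{-1/6}$, except with probability $n^{-1/6+o(1)}$. On this event $\hat p=\ip{\hat y}\Phi\ge p/2$ on the ball. There we have $p=\hat p\,(1+\ip{y-\hat y}{\Phi/\hat p})$, with $M:=\sup|\Phi/\hat p|\le n^{o(1)}$. Let $Q$ have density proportional to $\hat p$ on the ball, and let $\Psi=\Phi/(M\hat p)$, both extended by zero. Lemma \ref{lem:log} with $c=1$ and $u=M(y-\hat y)$ fits $P$ conditioned on the ball. The conditioning costs $O(n^{-2})$ in Hellinger distance.

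\medskip\noindent\textbf{Part 2: Compact sets of log-densities}

Rescale so that $|\phi|\le1$. Project $\mathcal V$ orthogonally to the closed subspace of vectors $v$ for which $\ip v\phi$ is almost everywhere constant. The map $v\mapsto\lambda^{\ip v\phi}$ is now continuous and injective on a compact set. So the model is compact, and the inverse map is uniformly continuous. The minimum distance estimator in the proof of Theorem \ref{thm:main} then yields $\hat v$ with $\sup_PE|\hat v-v|\to0$. Take $Q=\lambda^{\ip{\hat v}\phi}$, and truncate $\phi$ as in Lemma \ref{lem:log}.

\medskip\noindent\textbf{Part 3: Entropy}

Let $P_1,\ldots,P_M\in\cP$ be $\rho/2$-separated and within $\rho$ of $P_0\in\cP$. Put $n=\lfloor1/(16\rho^2)\rfloor$ and $r=r_n+1/n$. For small $\rho$ we have $r\le1/4$ and $r/\sqrt n\le\rho/8$. Since $\TV(P_j^n,P_0^n)\le1/4$, the rule run on data from $P_0$ fits each $P_j$ with probability at least $1/2$. Some family therefore fits at least $M/2$ of them.

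The fitting members are $\rho/4$-separated. By Lemma \ref{lem:HS}, their root densities lie in a set of Gaussian width at most $Cr$. Sudakov's inequality \citep{LT} states that $N$ points with separation $a$ have Gaussian width at least $a\sqrt{\log N}/C$. Hence $\log(M/2)\le Cr^2/\rho^2$, uniformly in $P_0$. It follows that $\log N(\rho/2)\le\log N(\rho)+o(\rho^{-2})$. Summing over dyadic scales proves the claim.

\medskip\noindent\textbf{Part 4: Uniform distributions}

Let $P$ and $P'$ correspond to $\theta=1$ and $\theta=1+1/(4n)$, so that $\TV(P^n,P'^n)\le1/4$. If a rule attains $r<1/4$, some family fits both laws, through members $Q_v$ and $Q_{v'}$. Note that $dQ_{v'}/dQ_v\le e^{4r}$. The set $I=(1,\infty)$ has $P(I)=0$, so
\[
(5n)^{-1/2}\le\sqrt{P'(I)}\le e^{2r}\sqrt{Q_v(I)}+r/\sqrt n\le(e^{1/2}+1)r/\sqrt n.
\]
This forces $r\ge1/6$.

\medskip\noindent\textbf{Part 5: Binary attributes}

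Let $\lambda=P_0$, which dominates the model by Kakutani's theorem. Each attribute has Fisher information at most one, so $H(P_\theta,P_{\theta'})\le|\theta-\theta'|/2$. The coordinates $x_j$ are orthonormal in $L^2(\lambda)$, and $\ip{\sqrt{p_\theta}}{x_j}=c_\theta\tanh(\theta_j/2)$. Here $c_\theta=\int\sqrt{p_\theta}\,d\lambda\ge7/8$ depends only on the absolute values $|\theta_j|$.

\emph{A lower bound.} Let $|I|\le n$ and $0\le b_j\le1/(2\sqrt n)$ for $j\in I$. Suppose the model contains every $\theta$ with $\theta_j=\xi_jb_j$ on $I$ and $\theta_j=0$ elsewhere, where $\xi_j=\pm1$. We claim that
\begin{equation}\label{eq:cube}
\min\Big(1,\sum_{j\in I}b_j\Big)\le Cr_n.
\end{equation}
Take a rule that attains $r\le1$. Draw $\xi$ uniformly, draw the data, and then draw $\xi'$ independently from the posterior. The returned family fits both laws with probability at least $1-2r$. Flipping one sign moves the law of the data by at most $1/2$ in total variation, so $\Pr(\xi_j\ne\xi'_j)\ge1/4$. Put
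\[
\psi=\sum_j(\xi_j-\xi_j')x_j,\qquad X=\ip{\sqrt{p_\xi}-\sqrt{p_{\xi'}}}{\psi},\qquad B=c_\theta\sum_j\tanh(b_j/2).
\]
Then $0\le X\le4B$ and $EX\ge B$. When both laws are fitted, Lemma \ref{lem:HS} and $\|\psi\|\le2\sqrt n$ give $X\le2|K^*\psi|+4r$. The posterior is a product measure. Given the data and the family, the coefficients of $\psi$ are therefore independent and centered, with variance at most $2$. So $E|K^*\psi|^2\le Cr^2$. We obtain $B\le Cr+8rB$, which proves \eqref{eq:cube}.

\emph{Necessity.} Suppose $r_n\to0$. Applying \eqref{eq:cube} with $I=\{1,\ldots,n\}$ and $b_j=a_n/(2\sqrt n)$ shows that $na_n^2\to0$. Let $\tau_k$ be the sum in \eqref{eq:window}. Take $n=k^2$, $I=\{k+1,\ldots,k^2\}$ and $b_j=a_j^2/\max(1,\tau_k)$. These parameters lie in the model, and $b_j\le1/(2k)$ for large $k$. Now \eqref{eq:cube} gives $\min(1,\tau_k)\to0$.

\emph{Sufficiency.} Suppose $\tau_k\to0$. Monotonicity gives $na_n^2\to0$, and in particular the model is totally bounded. Put $k=\lceil n^{1/4}\rceil$ and $\tau=\sum_{k<j\le n}a_j^2\le\tau_k+\tau_{k^2}$. Inverting the clipped sample means estimates $(\theta_1,\ldots,\theta_k)$ with mean squared error at most $Ck/n$. Set the other coordinates of $\hat\theta$ to zero, and take $Q=P_{\hat\theta}$ with
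\[
\phi=\frac1{\sqrt2}\Big(\big(x_j/\sqrt k\big)_{j\le k},\ \big(a_jx_j/\sqrt\tau\big)_{k<j\le n}\Big).
\]
The member that matches $\theta_1,\ldots,\theta_n$ has $E|v|^2\le Ck^2/n+2\tau\to0$. Its distance from $P_\theta$ is at most $a_n/2=o(n^{-1/2})$. Hence $r_n\to0$.

Finally, with $d$ attributes and $|\theta|\le1$, inequality \eqref{eq:cube} gives $\min(1,d/\sqrt n)\le Cr_n$. Estimating all $d$ coordinates and taking $\phi=x/\sqrt d$ gives an exact fit with $E|v|^2\le Cd^2/n$. \qed

\begin{thebibliography}{99}\small
\bibitem{AP} Asiaee, A. and Pal, S. (2026). Noise-calibrated inference from differentially private sufficient statistics in exponential families. arXiv:2603.02010.
\bibitem{AC} Awan, J. and Cai, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.
\bibitem{BTS} Balog, M., Tolstikhin, I., and Sch\"olkopf, B. (2018). Differentially private database release via kernel mean embeddings. In \emph{ICML}.
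\bibitem{BJ} Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Annals of Statistics}, 50.
\bibitem{BSh} Bernstein, G. and Sheldon, D. (2018). Differentially private Bayesian inference for exponential families. In \emph{NeurIPS}.
\bibitem{BS} Bi, X. and Shen, X. (2021). Distribution-invariant differential privacy. arXiv:2111.05791.
\bibitem{CoinPress} Biswas, S., Dong, Y., Kamath, G., and Ullman, J. (2020). CoinPress: Practical private mean and covariance estimation. In \emph{NeurIPS}.
\bibitem{CN} Cheu, A. and Nayak, D. (2024). Differentially private multi-sampling from distributions. arXiv:2412.10512.
\bibitem{Darmois} Darmois, G. (1935). Sur les lois de probabilit\'e \`a estimation exhaustive. \emph{C. R. Acad. Sci. Paris}, 200.
\bibitem{DRS} Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84.
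\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{TCC}.
\bibitem{ENU} Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}.
\bibitem{Fan} Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39.
\bibitem{Foulds} Foulds, J., Geumlek, J., Welling, M., and Chaudhuri, K. (2016). On the theory and practice of privacy-preserving Bayesian data analysis. In \emph{UAI}.
\bibitem{HRW} Hall, R., Rinaldo, A., and Wasserman, L. (2013). Differential privacy for functions and functional data. \emph{Journal of Machine Learning Research}, 14.
\bibitem{Hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19.
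\bibitem{Koopman} Koopman, B. O. (1936). On distributions admitting a sufficient statistic. \emph{Transactions of the American Mathematical Society}, 39.
\bibitem{LeCam} Le Cam, L. (1974). On the information contained in additional observations. \emph{Annals of Statistics}, 2.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{MT} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{FOCS}.
\bibitem{NTZ} Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. In \emph{STOC}.
\bibitem{NT} Nikolov, A. and Tang, H. (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In \emph{ITCS}.
\bibitem{Nussbaum} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Annals of Statistics}, 24.
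\bibitem{Pitman} Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. \emph{Proceedings of the Cambridge Philosophical Society}, 32.
\bibitem{RSSS} Raskhodnikova, S., Sivakumar, S., Smith, A., and Swanberg, M. (2021). Differentially private sampling from distributions. In \emph{NeurIPS}.
\bibitem{Smith} Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}.
\bibitem{vN} von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press.
\bibitem{WZ} Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. \emph{Journal of the American Statistical Association}, 105.
\bibitem{Yatracos} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13.
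\bibitem{ZYE} Zare Moayedi, R., Yassaee, M. H., and Ebrahimi, J. B. (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.
\end{thebibliography}

\end{document}
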